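\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sK}{\mathsf{K}}

\title{A Phase Transition for Social Value Orientation Equilibria\\ of Quadratic Games with Gaussian Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

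\begin{document}
\maketitle

\begin{abstract}
Under social value orientation, each player in a game adds a multiple of the other players' costs to their own. Calderone and Oishi showed that this can send the Nash equilibrium of a quadratic game to infinity at particular cooperation levels, and observed that it happens often. We determine where it happens in large games with random actuators. We take $n$ copies of a quadratic game, subject to a connectivity and a range condition, let each player act on the copies through an independent Gaussian matrix, and send $n\to\infty$. A system of scalar equations, one per player, divides the cooperation space into two phases and a critical set, which is null for almost all control weights. In the first phase the control effort per copy has an explicit finite limit, and compact sets contain no blow-up point with probability tending to one. Our main results concern the second phase. There, at each fixed cooperation level, every player's effort per copy is of exact order $n$. The number of exact blow-up points tends to infinity along every path of pairwise inequivalent games, however short, and gradient play is unstable for any fixed learning rates. In an example with strictly convex costs we compute the threshold in closed form.
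\end{abstract}

\section{Introduction}

An autonomous agent that works alongside people must decide how much weight to give their objectives, and it rarely knows how much weight they give to its own. A designer therefore needs a whole region of cooperation levels on which the interaction is well behaved. If the bad levels were a few thin curves, a small adjustment would avoid them. We show that in large games with random actuators they fill open regions, and we compute those regions.

Social value orientation (SVO) comes from psychology \cite{LM}, and Schwarting et al.\ \cite{Sch} used it to predict the behavior of drivers. Calderone and Oishi \cite{CO} analyzed its effect on two player quadratic games. They covered the cooperation space by curves, and showed that on each curve the equilibrium can blow up at finitely many points, given by the negative real eigenvalues of a non-symmetric matrix. They found such points to be common in experiments. They asked for conditions that control these eigenvalues, and for a study of stability under action updates.

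Other work measures the effect of altruism on efficiency. Chen et al.\ \cite{Chen} bound the price of anarchy of altruistic games, and Hill et al.\ \cite{Hill} find conditions under which altruism lowers welfare in population games. Butler et al.\ \cite{But} choose altruistic weights that produce a weighted potential game. Phase transitions in large random games, without social preferences, appear in Galla and Farmer \cite{GF} and Shende et al.\ \cite{SVV}.

The closest mathematical work is in random matrix theory. For a single player, our scalar equations and threshold are those of Silverstein and Choi \cite{SC}, in the form used by LeJeune et al.\ \cite{LeJ} for sketched ridge regression. Collins et al.\ \cite[Section 5]{CKMYZ} characterize invertibility of a linear pencil in free semicircular variables by a matrix equation and a spectral radius condition. The location of our threshold is an instance of their criterion, and we claim no novelty for it as a statement about operators. They also prove convergence of the complex spectrum of polynomials in GUE matrices. A blow-up, however, needs an exactly real zero of a determinant, which convergence of the complex spectrum does not provide. Real eigenvalues have been counted in exactly solvable models such as the real Ginibre and elliptic ensembles \cite{EKS,BKLL}. We know of no such formulas for the matrices that arise here.

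The main contributions of this paper, all for games with Gaussian actuators that satisfy Assumption~\ref{as}, are 1) a phase diagram of the cooperation space for any fixed number of players, 2) the exact order of the equilibrium in the unbounded phase, and 3) a proof that exact blow-up points become dense in that phase, which also yields instability of gradient play. The main new tool is a lemma stating that approximate null vectors of inequivalent games are asymptotically orthogonal. For different shifts of one i.i.d.\ matrix, orthogonality of this kind was proved by Cipolloni et al.\ \cite{CES} with other methods.

Section~\ref{sec:svo} recalls SVO. Section~\ref{sec:nash} introduces the random games and their phases. Section~\ref{sec:set} states the results for the bounded and unbounded cases, and Section~\ref{sec:app} applies them to open-loop linear quadratic (LQ) games. Section~\ref{sec:disc} discusses limitations. The proofs are collected in the Appendix.

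\section{Social Value Orientation}\label{sec:svo}

We begin with a \emph{base game} of $N\ge2$ players. Player $i$ chooses $v_i\in\R^{m_i}$ and pays
\[
J_i=C_i(v)+\tfrac{r_i}{2}|v_i|^2,\qquad C_i(v)=\tfrac12v^\top M_iv+c_i^\top v,
\]
where $r_i>0$ and $M_i$ is symmetric, possibly indefinite. With social preferences, player $i$ minimizes
\begin{equation}\label{svo}
\mathbf J_i=J_i+\sum_{j\ne i}\tau_{ij}J_j .
\end{equation}
For two players with SVO angles $\theta_i\in(-\pi/2,\pi/2)$ we take $\tau_{i,-i}=\tan\theta_i$. This is the cost of \cite{CO} divided by $\cos\theta_i$. The angle $0$ is selfish and $\pi/4$ is prosocial.

We identify a vector in $\R^N$ with the \emph{block scalar} matrix that multiplies the coordinates of player $i$ by its $i$th entry. The first order conditions are then $(r+\M)v+\ba=0$. Here the $i$th block row of $\M$ is that of $M_i+\sum_{j\neq i}\tau_{ij}M_j$, and the $i$th block of $\ba$ is that of $c_i+\sum_{j\neq i}\tau_{ij}c_j$.

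\begin{assumption}\label{as}
The directed graph with an edge $i\to j$ whenever $\M_{ij}\ne0$ is strongly connected, and $\ba$ is a nonzero vector in the range of $\M$.
\end{assumption}

\section{Nash Equilibria with Gaussian Actuators}\label{sec:nash}

\subsection{Nash Equilibria: Basics}

Fix rational numbers $d_i>0$, and let $n\to\infty$ with every $d_in$ an integer. The players now face $n$ copies of the base game. Player $i$ has an action $u_i\in\R^{d_in}$, whose effect on the copies is $Z_iu_i\in\R^{m_i}\otimes\R^n$. The matrices $Z_i$ are independent, with independent $\mathcal N(0,1/(d_in))$ entries. Put $Z=\diag(Z_1,\dots,Z_N)$, and let $v^l$ be the part of $Zu$ in copy $l$. The costs are
\[
J_i(u)=\sum_{l=1}^nC_i(v^l)+\tfrac{r_i}2|u_i|^2 ,
\]
and they are combined as in \eqref{svo}. Writing $\M$ for $\M\otimes I_n$, and likewise for other fixed matrices, we obtain the first order conditions
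\begin{equation}\label{foc}
Fu=-Z^\top(\ba\otimes\one),\qquad F=r+Z^\top\M Z .
\end{equation}
For fixed parameters $F$ is almost surely invertible, since $\det F$ is a polynomial in $Z$ that is nonzero at $Z=0$. We call the solution the \emph{SVO equilibrium}. It is the Nash equilibrium whenever the diagonal blocks of $F$ are positive definite, for example when all $\M_{ii}\succeq0$. Otherwise our results describe the solution of \eqref{foc}.

For given $Z$, a \emph{blow-up point} is a parameter value at which \eqref{foc} has no solution. Solutions tend to infinity as the parameters approach such a point, since a bounded sequence of them would have a limit solving \eqref{foc}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\rho$ for the spectral radius. ``Whp'' means with probability tending to one. For nonnegative random variables, $x\lesssim y$ and $x=O(y)$ mean that $x/y$ is bounded in probability, $x\asymp y$ means $x\lesssim y\lesssim x$, and $x=o(y)$ means $x/y\to0$ in probability.

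\subsection{Balance Equations}

For $\chi\in\R^N$ with $I+\chi\M$ invertible, define
\[
K=\chi\M(I+\chi\M)^{-1},\qquad T_{ij}=\|K_{ij}\|_F^2/d_j .
\]
The \emph{balance equations} are
\begin{equation}\label{bal}
r_i\chi_i+\tr(K_{ii})/d_i=1,\qquad i=1,\dots,N .
\end{equation}
They do not involve $n$. Every solution has all $\chi_i\ne0$.

\begin{definition}
The game is \emph{subcritical} if \eqref{bal} has a real solution with $\rho(T)<1$. It is \emph{supercritical} if \eqref{bal} has no real solution with $\rho(T)\le1$. Otherwise it is \emph{critical}.
\end{definition}

\begin{proposition}\label{prop:phases}
Fix $d$. The supercritical pairs $(\M,r)$ form an open set. For each $\M$, the critical values of $r\in(0,\infty)^N$ have Lebesgue measure zero.
\end{proposition}
\begin{proof}
(See Appendix~\ref{app:last}.)
\end{proof}

\section{Set of SVO Equilibria}\label{sec:set}

\subsection{Case 1: Bounded SVO Equilibria}

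\begin{proposition}\label{prop:sub}
Suppose Assumption~\ref{as} holds and the game is subcritical. Then the solution $\chi$ with $\rho(T)<1$ is unique. There are a constant $C$ and a neighborhood of $(\M,r)$ such that whp $\|F^{-1}\|\le C$ throughout the neighborhood. With $\bar v=-(\chi^{-1}+\M)^{-1}\ba$,
\begin{equation}\label{limit}
\big(|u_i|^2/n\big)_{i=1}^N\longrightarrow(I-T)^{-1}\big(|\bar v_i|^2\big)_{i=1}^N\quad\text{in probability.}
\end{equation}
\end{proposition}
\begin{proof}
(See Appendix~\ref{app:sub}.)
\end{proof}

Intuitively, $\bar v$ is the equilibrium of the base game with control weights $1/\chi_i$. Acting through $Z_i$ also disturbs the copies unevenly, and the players respond to these disturbances. The matrix $T$ gives the gain of one round of responses.

\subsection{Case 2: Unbounded SVO Equilibria}

The first theorem concerns a cooperation level fixed in advance, which almost surely is not a blow-up point.

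\begin{theorem}[Size of the equilibrium]\label{thm:size}
Suppose Assumption~\ref{as} holds. If the game is not subcritical, then $|u_i|^2/n\to\infty$ in probability for every player $i$. If it is supercritical, then $|u_i|^2/n\asymp n$ for every player $i$.
\end{theorem}
\begin{proof}
(See Appendix~\ref{app:main}.)
\end{proof}

Some changes of parameters cannot affect whether $F$ is singular. We call $(\M,r)$ and $(\M',r')$ \emph{equivalent} if, for an invertible block scalar $\Lambda$, the matrix $\Lambda r'^{-1}\M'\Lambda^{-1}$ equals $r^{-1}\M$ or its transpose. Equivalent games have the same value of $\det(r^{-1}F)$ for every $Z$.

\begin{theorem}[Dense blow-up points]\label{thm:dense}
Let $(\M_s,\ba_s,r_s)$, $s\in[0,1]$, be a fixed continuous path of pairwise inequivalent supercritical games that satisfy Assumption~\ref{as} and share the same $Z$. Then the number of blow-up points on the path tends to infinity in probability.
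\end{theorem}
\begin{proof}
(See Appendix~\ref{app:main}.)
\end{proof}

\begin{corollary}[Phase diagram]
Let $N=2$, with $(M_2)_{11}\ne0$ and $(M_1)_{22}\ne0$. Let $\Theta$ be an open set of SVO angles on which Assumption~\ref{as} holds.
\begin{enumerate}
\item Each compact set of subcritical angles in $\Theta$ whp contains no blow-up point.
\item On each line segment of supercritical angles in $\Theta$, the number of blow-up points tends to infinity in probability.
\item For almost every $r$, almost every $\theta\in\Theta$ is subcritical or supercritical.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Proposition~\ref{prop:sub} and compactness. For fixed $r$, equivalence preserves the symmetric blocks $\M_{ii}=(M_i)_{ii}+\tan\theta_i\,(M_{-i})_{ii}$. Distinct angles are therefore inequivalent, and Theorem~\ref{thm:dense} applies. The last claim follows from Proposition~\ref{prop:phases} and Fubini's theorem.
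\end{proof}

\begin{corollary}[Instability]
Suppose Assumption~\ref{as} holds and the game is supercritical. Fix learning rates $\eta_i>0$. The number of distinct positive eigenvalues of gradient play, $\dot u_i=-\eta_i\nabla_{u_i}\mathbf J_i$, tends to infinity in probability.
\end{corollary}
\begin{proof}
The system matrix $-\eta F$ has eigenvalue $s$ exactly when $F+s\eta^{-1}$ is singular. This is the matrix of the game with control weights $r_s=r+s\eta^{-1}$, which is supercritical for small $s$. Consider the largest product of the numbers $\|(r_s^{-1}\M)_{ij}\|_F$ around a simple directed cycle. It is invariant under equivalence and strictly decreasing in $s$. So Theorem~\ref{thm:dense} applies.
\end{proof}

\section{Applications: Open-loop LQ Games}\label{sec:app}

\subsection{Time Varying Games}

Consider dynamics $x_{t+1}=F_tx_t+\sum_iG_{it}v_{it}$ on a finite horizon, with quadratic state costs and control costs $\frac12r_{it}|v_{it}|^2$. Eliminating the state, as in \cite{CO}, gives a quadratic game. Its first order conditions are unchanged if each pair $(i,t)$ is treated as a separate player. When Assumption~\ref{as} holds for these players, our results describe $n$ copies of the system with input matrices $(G_{it}\otimes I_n)Z_{it}$. Indefinite state costs, such as proximity penalties, are allowed.

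\subsection{Two Coupled Tasks}

We now solve a one step example. Each of two players owns one task and also affects the other's:
\[
C_1=\tfrac12(v_{11}+\sigma v_{21}-1)^2,\qquad C_2=\tfrac12(v_{22}+\sigma v_{12}-1)^2 .
\]
Here $v_i=(v_{i1},v_{i2})$, $\sigma>0$, $r_1=r_2=r$, $d_1=d_2=d$, and $\theta\in[0,\pi/2)^2$. Assumption~\ref{as} holds and $\M_{ii}\succeq0$. The base game never blows up, because
\[
\det(r+\M)=r^2\prod_{i=1,2}(r+1+\sigma^2\tan\theta_i)>0 .
\]
For $d\le1$, both costs $J_i(u)$ of the large game are almost surely strictly convex in the joint action. This is the strongest convexity assumption considered in \cite{CO}.

\begin{proposition}\label{prop:ex}
In this example \eqref{bal} has exactly one positive solution. Let $\Gamma$ be the value of $\rho(T)$ there. The game is subcritical if $\Gamma<1$ and supercritical if $\Gamma>1$. For $\theta_1=\theta_2=\vartheta$,
\[
\Gamma=\frac{p^2}{d\cos^2\psi},\qquad\psi=\arctan(\sigma\tan\vartheta)-\arctan\sigma ,
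\]
where $p\in(0,\min(1,d))$ solves $rp=(1+\sigma^2\tan\vartheta)(1-p)(1-p/d)$.
\end{proposition}
\begin{proof}
(See Appendix~\ref{app:last}.)
\end{proof}

\begin{remark}
As $r\to0$ we get $\Gamma\to\min(d,1/d)/\cos^2\psi$. For $d=3/4$ and $\sigma=\tan(\pi/12)$, the limiting threshold is $\vartheta=5\pi/12$. Selfish and prosocial players are then in the bounded phase, while strongly altruistic players are in the phase of dense blow-ups. For $d=1$, every $\vartheta\ne\pi/4$ is supercritical once control is cheap enough.
\end{remark}

\section{Discussion \& Conclusion}\label{sec:disc}

For large games with Gaussian actuators, the blow-up points found in \cite{CO} accumulate throughout a region that can be computed from the base game. Inside it, no cooperation level fixed in advance keeps the effort per copy bounded. A designer must change the SVO values, control weights or actuator ratios enough to leave the region.

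These are asymptotic results for a random model, and they do not decide boundedness for a given deterministic game. We have not treated non-Gaussian actuators, and we do not claim that gradient play is stable throughout the subcritical phase. We also give no rate for the number of blow-up points. By analogy with \cite{EKS}, one may expect order $\sqrt n$ when no rescaling of the players makes $\M$ symmetric.

\section{Appendix}

Multiplying \eqref{foc} by $r^{-1}$ replaces $(\M,\ba,r,\chi)$ by $(r^{-1}\M,r^{-1}\ba,1,r\chi)$ and preserves $K$, $T$ and $\bar v$. Grouping a fixed number of copies into one base game preserves \eqref{bal} and $T$, and scales both sides of \eqref{limit} equally. Until Appendix~\ref{app:last} we therefore assume that $r_i=1$ and that the $d_i$ are integers.

\subsection{Linearization}

Factor $\M=UV^\top$, with $U,V$ of full column rank and rows $U_\alpha^\top,V_\alpha^\top$. Write $\ba=Ub$. Cut $\sqrt{d_i}Z_i$ into $n\times n$ blocks $X_e$, where $e=(\alpha,p)$ consists of one of the $m_i$ row indices and one of the $d_i$ column indices of player $i$. Add symbols $\bar e$, with $\bar{\bar e}=e$ and $X_{\bar e}=X_e^\top$. Sums over $e$ include the barred symbols. Define the \emph{pencil}
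\[
L=\begin{bmatrix}I&Z^\top U\\-V^\top Z&I\end{bmatrix}=I+\sum_eA_e\otimes X_e,\qquad G=L^{-1}.
\]
Its coefficients are real $k\times k$ matrices, with $k=\sum_i d_i+\operatorname{rank}\M$. For $e=(\alpha,p)$ they are $A_e=-d_i^{-1/2}V_\alpha\be_p^\top$ and $A_{\bar e}=d_i^{-1/2}\be_pU_\alpha^\top$, where $\be_p$ is a basis vector of the first block and $U_\alpha,V_\alpha$ lie in the second. We have $\det L=\det F$. The first diagonal block of $G$ is $F^{-1}$, and $u$ is the first block of $G(\hat b\otimes\one)$, where $\hat b=(0,b)$.

Two pencils are \emph{similar} if $A_eD=DA'_e$ for all $e$ and some invertible real $D$. For a real $k\times k$ matrix $g$, put
\[
\Delta(g)=I-\sum_eA_{\bar e}gA_e,\qquad\Phi_g(Y)=\sum_egA_eYA_e^\top g^\top .
\]

\begin{lemma}\label{lem:lin}
Under Assumption~\ref{as}:
\begin{enumerate}
\item[(a)] The pencil is \emph{irreducible}: products of the $A_e$ span $\R^{k\times k}$.
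\item[(b)] If the pencils of $\M$ and $\M'$ are similar, then $\M'=\Lambda^{-1}\M\Lambda$ for a block scalar $\Lambda$.
\item[(c)] The real solutions of $g\Delta(g)=I$ are the matrices $g=\diag(\chi,(I+V^\top\chi U)^{-1})$ with $\chi$ solving \eqref{bal}. For these, $\rho(\Phi_g)^2=\rho(T)$.
\item[(d)] $L^\top$ is a pencil of $\M^\top$, which has the same phase as $\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $e=(\alpha,p)$ and $f=(\alpha',p')$ belonging to players $i$ and $j$,
\begin{equation}\label{prod}
A_{\bar e}A_f=-(d_id_j)^{-1/2}\M_{\alpha\alpha'}\,\be_p\be_{p'}^\top .
\end{equation}
By strong connectivity, products give every $\be_p\be_{p'}^\top$. Multiplying these by $A_e$ on the left or $A_{\bar f}$ on the right proves (a), because the $U_\alpha$ and the $V_\alpha$ each span the second block. In (b), comparing the ranges of $A_{\bar e}$ and $A'_{\bar e}$ gives $D\be_p=\lambda_p\be_p$. Then \eqref{prod} gives $\M_{\alpha\alpha'}\lambda_{p'}=\lambda_p\M'_{\alpha\alpha'}$. Choose one $p$ for each player.

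For any $g$, the matrix $\Delta(g)$ is block diagonal and its first block is block scalar. Hence a solution has the form $g=\diag(\chi,g_2)$, and the equation reads
\[
g_2^{-1}=I+V^\top\chi U,\qquad\chi_i^{-1}=1+\tr\big((Ug_2V^\top)_{ii}\big)/d_i .
\]
Since $\chi Ug_2V^\top=K$, this is \eqref{bal}. The map $\Phi_g$ kills the off-diagonal blocks and exchanges the two diagonal ones. On the first block, $\Phi_g^2$ depends only on the traces over the $N$ players, and it multiplies that vector of traces by $T$. This proves (c). For (d), use $\M^\top=(-V)(-U)^\top$. Transposing $\M$ replaces $K$ by $\chi K^\top\chi^{-1}$, which preserves \eqref{bal} and $\rho(T)$.
\end{proof}

\subsection{Standard Tools}

Let $\ell_e$ be the creation operators on the full Fock space over the symbols $e$, with vacuum $\Omega$. They satisfy $\ell_e^*\ell_f=\delta_{ef}$ and $\ell_e^*\Omega=0$. Let $\cL$ be $L$ with each $X_e$ replaced by $\ell_e+\ell_{\bar e}^*$. We write $\langle\cdot\rangle$ for the blockwise vacuum expectation and $\ptr=\mathrm{id}\otimes\frac1n\tr$ for the partial trace.

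\begin{enumerate}
\item[(T1)] \cite{Voi,HT,Schultz} For a polynomial in the $X_e$ with fixed matrix coefficients, the norm and partial trace converge in probability to the norm and vacuum expectation of the same polynomial in the $\ell_e+\ell_{\bar e}^*$. By approximation, continuous functions of self-adjoint polynomials may be included as factors.
\item[(T2)] \cite{Leh,HT} Suppose $\hat A_0$ is real symmetric and $\hat A_{\bar e}=\hat A_e^\top$ are real. Let $\hat\cL=\hat A_0+\sum_e\hat A_e\otimes(\ell_e+\ell^*_{\bar e})$ and $\eta>0$. Then $W=\langle(\hat\cL-\mathrm i\eta)^{-1}\rangle$ satisfies $W^{-1}=\hat A_0-\mathrm i\eta-\sum_e\hat A_{\bar e}W\hat A_e$.
\item[(T3)] \cite[Section 1.3]{Nua} For $x\sim\mathcal N(0,I/n)$ and a Lipschitz vector field $\phi$,
\[
\mathbb E\big(x\cdot\phi-n^{-1}\operatorname{div}\phi\big)^2\le n^{-1}\mathbb E|\phi|^2+n^{-2}\mathbb E\|\nabla\phi\|_F^2 .
\]
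\item[(T4)] \cite{CW} A nonzero polynomial $p$ of degree at most two in Gaussian variables satisfies $\mathbb P(|p|\le\epsilon\|p\|_{L^2})\le C\sqrt\epsilon$, with $C$ universal. Thus $|p|\asymp\|p\|_{L^2}$, uniformly in $p$.
\end{enumerate}

The law of $(X_e)$ is invariant under simultaneous orthogonal conjugation. Write $u_i=Q_i\one$, where $Q_i$ is the block of $G(\hat b\otimes I_n)$ belonging to player $i$. By this invariance, the joint law of $|u_i|$ and the singular values of $Q_i$ is unchanged if $\one$ is replaced by an independent uniform vector of length $\sqrt n$. In particular (T4) gives
\begin{equation}\label{uQ}
|u_i|\asymp\|Q_i\|_F .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sub}}\label{app:sub}

Take $g$ from Lemma~\ref{lem:lin}(c) with $\rho(\Phi_g)<1$. Put $\sa_+=\sum A_e\otimes\ell_e$ and $\sa_-=\sum A_{\bar e}\otimes\ell_e^*$. Since $\sa_-g\sa_+=I-g^{-1}$, we have a factorization of the kind used in \cite{Leh}:
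\[
\cL=(I+\sa_-g)\,g^{-1}(I+g\sa_+).
\]
Distinct words of length $t$ in the $\ell_e$ are isometries with orthogonal ranges. Hence $\|(g\sa_+)^t\|^2$ and $\|(\sa_-g)^t\|^2$ are at most a constant times $\tr\Phi_g^t(I)$, which decays geometrically. So $\cL$ is invertible and $\langle\cL^{-1}\rangle=g$, which proves uniqueness. By (T1), $\|G\|$ and $\|Z\|$ are bounded whp. The bound on $F^{-1}$ therefore holds on a fixed neighborhood of the parameters.

The components of $\cL^{-1}(\hat b\otimes\Omega)=\sum_t(-g\sa_+)^t(g\hat b\otimes\Omega)$ have Gram matrix $\sum_t\Phi_g^t(g\hat b\hat b^\top g^\top)$. Only odd $t$ contribute to the first block. For $t=1$ the trace over player $i$ is $|(\chi Ug_2b)_i|^2=|\bar v_i|^2$, and every two further steps multiply these traces by $T$. By (T1), the vector $(\|Q_i\|_F^2/n)_i$ converges to the right side of \eqref{limit}. Since $\|Q_i\|$ is bounded whp, replacing $\one$ by a uniform vector and using Chebyshev's inequality gives $|u_i|^2=\|Q_i\|_F^2+o(n)$. \qed

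\subsection{Lower Bound on the Inverse}

We first show that an approximate null vector has mass in every component.

\begin{lemma}\label{lem:gap}
For an irreducible pencil there is $c>0$ such that, whp,
\[
|L\xi|+|(\beta^\top\otimes I)\xi|\ge c|\xi|\quad\text{for all }\xi\in\R^k\otimes\R^n\text{ and all unit }\beta\in\R^k .
\]
\end{lemma}
\begin{proof}
View $\xi$ as a $k\times n$ matrix, so that $L\xi=\xi+\sum A_e\xi X_e^\top$. As $\|L\|$ is bounded whp, it suffices to bound $|L\xi|$ below for unit $\xi$ of rank less than $k$. Such a $\xi$ equals $EO$, where $E$ is a singular $k\times k$ matrix with $\|E\|_F=1$ and $O$ has orthonormal rows. By compactness we may fix $E$. If its rank is $j$, we may then take $E$ to be $k\times j$ and $O$ to be $j\times n$. Let $\mathcal V$ be the range of $E$ and $\mathcal W=\sum_eA_e\mathcal V$.

If $\mathcal V\not\subset\mathcal W$, projecting the columns of $L\xi$ onto $\mathcal W^\perp$ gives a deterministic lower bound. Otherwise $\dim\mathcal W\ge j+1$, by irreducibility. Fix $O$ and complete it to an orthogonal matrix with rows $O_\perp$. The matrices $OX_e^\top O_\perp^\top$, including those for barred symbols, have independent $\mathcal N(0,1/n)$ entries. So $(L\xi)O_\perp^\top$ has $n-j$ independent Gaussian columns, with covariance $n^{-1}\sum A_eEE^\top A_e^\top$ of rank at least $j+1$. This gives $\mathbb P(|L\xi|\le\epsilon)\le(C\epsilon)^{(j+1)(n-j)}$ for small $\epsilon$. The matrices $O$ have a $\delta$-net of size $(C/\delta)^{jn}$. A union bound, with $\delta$ a fixed multiple of a sufficiently small $\epsilon$, completes the proof.
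\end{proof}

We record two consequences. First, apply the lemma to the columns of $Y=(L^\top L+\eta^2)^{-1/2}$, for $0\le\eta\le1$. Since $\|LY\|_F^2\le kn$ and $\|(\beta^\top\otimes I)Y\|_F^2\ge n/(\|L\|^2+1)$, whp
\begin{equation}\label{cond}
\ptr(L^\top L+\eta^2)^{-1}\ \text{has condition number at most }C\text{, uniformly in }\eta .
\end{equation}
The same holds for $LL^\top$.

Second, call a random $kn\times kn$ matrix $Y$ \emph{almost null} if $\|LY\|_F+\|YL\|_F=o(\|Y\|_F)$. A \emph{corner} of $Y$ is $(E_1\otimes I)Y(E_2\otimes I)$ with fixed nonzero $E_1,E_2$. Applying the lemma to $L$ and then to $L^\top$ shows that
\begin{equation}\label{corner}
\text{every corner of an almost null }Y\text{ has Frobenius norm}\asymp\|Y\|_F .
\end{equation}

\begin{lemma}\label{lem:stein}
Let $\lambda=\|G\|_F/n$. Then $\|\ptr G\|\lesssim1+\lambda$. If the game is not subcritical, then $n\lambda^2\to\infty$ in probability. If it is supercritical, then $\lambda\gtrsim1$.
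\end{lemma}
\begin{proof}
Put $g=\ptr G$, $\epsilon=1/(n\lambda^2)$ and $q=\epsilon\ptr(GG^\top)$. Then $\tr q=1$ and $\epsilon\le\|L\|^2$, and whp $q\succeq cI$ by \eqref{cond}. We claim that
\begin{align}
\ptr(X_eG)&=-gA_{\bar e}g+O(\lambda^2),\label{s1}\\
\epsilon\ptr(X_eGG^\top)&=-gA_{\bar e}q-qA_e^\top g^\top+O(\lambda).\label{s2}
\end{align}
Let $\partial_{ij}$ be the derivative in $(X_e)_{ij}$. With $E_{ij}$ the matrix units,
\[
\partial_{ij}G=-G(A_e\otimes E_{ij}+A_{\bar e}\otimes E_{ji})G,\qquad\sum_{ij}\|\partial_{ij}G\|_F^2\le C\|G\|_F^4 .
\]
Hence $G/\|G\|_F^2$ and $GG^\top/\|G\|_F^3$ have Jacobians of bounded Frobenius norm. Extended by zero to the hypersurface $\det L=0$, they are Lipschitz. Their Frobenius norms are at most $\|L\|/\sqrt n$. So (T3), applied to their transposed $n\times n$ blocks, has an error $O(1/n)$. The derivatives of the normalizing factors contribute another $O(1/n)$, by Cauchy--Schwarz.

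It remains to differentiate the numerators. Let $Y^{ij}\in\R^{k\times k}$ collect the $(i,j)$ entries of the blocks of $Y$. Then
\[
\frac1{n^2}\sum_{ij}\partial_{ij}G^{ji}=-gA_{\bar e}g-\frac1{n^2}\sum_{ij}G^{ji}A_eG^{ji},
\]
and the last sum contributes $O(\lambda^2)$. This proves \eqref{s1}. For $Y=GG^\top$,
\[
\partial_{ij}Y^{ji}=-G^{jj}A_{\bar e}Y^{ii}-Y^{jj}A_e^\top(G^\top)^{ii}-G^{ji}A_eY^{ji}-Y^{ji}A_{\bar e}^\top(G^\top)^{ji}.
\]
Sum over $i,j$ and divide by $n\|G\|_F^2$. The last two terms contribute $O(\lambda)$, since $\|Y\|_F\le\|G\|_F^2$. This proves \eqref{s2}.

Taking partial traces in $GL=I$ and $LGG^\top=G^\top$ now gives
\[
g\Delta(g)=I+O(\lambda^2),\qquad\Delta(g)q=\Big(\sum_eA_eqA_e^\top+\epsilon I\Big)g^\top+O(\lambda).
\]
Multiplying the second equation by $g$, we obtain
\[
q=\Phi_g(q)+\epsilon gg^\top+O(\lambda^2+\lambda\|g\|).
\]
By irreducibility, $\sum A_eqA_e^\top\succeq cI$ whp. Thus $\|g\|^2\lesssim1+\lambda^2+\lambda\|g\|$, which is the first claim.

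Suppose $\lambda\gtrsim1$ fails. Along a subsequence, $\lambda\to0$ uniformly on events of probability bounded below. In these events choose outcomes for which all the estimates above hold with a fixed constant, and pass to a limit. We find $g\Delta(g)=I$ and $q=\Phi_g(q)+\epsilon gg^\top$, with $q\succ0$ and $\epsilon\ge0$. Since $\Phi_g$ preserves positivity, $\rho(\Phi_g)\le1$, so the game is not supercritical. If $n\lambda^2$ fails to tend to infinity, the same argument gives $\epsilon>0$, and then $\rho(\Phi_g)<1$.
\end{proof}

\begin{remark}\label{rem:pert}
Lemma~\ref{lem:gap} is stable under perturbations of $L$ of norm $o(1)$. Hence \eqref{cond}, \eqref{corner} and Lemma~\ref{lem:stein} hold, with the same proofs, for deterministic coefficients that depend on $n$ and converge to the $A_e$.
\end{remark}

\subsection{Orthogonality of Approximate Null Vectors}

Define
\[
\hat A_0=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad\hat A_e=\begin{bmatrix}0&A_e\\A_{\bar e}^\top&0\end{bmatrix},\quad\sa=\sum_e\hat A_e\otimes\ell_e,\quad\cS[Y]=\sum_e\hat A_{\bar e}Y\hat A_e .
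\]
Then $\sa^*Y\sa=\cS[Y]$, and $\hat\cL=\hat A_0+\sa+\sa^*=\left[\begin{smallmatrix}0&\cL\\\cL^*&0\end{smallmatrix}\right]$. Irreducibility gives $\cS[I]\succ0$.

\begin{lemma}\label{lem:dyson}
In a supercritical game, $W^{-1}=\hat A_0-\cS[W]$ has a solution $W=W_1+\mathrm iP$ in which $W_1$ and $P$ are real symmetric, $W_1$ is block off-diagonal, and $P\succ0$ is block diagonal.
\end{lemma}
\begin{proof}
For $0<\eta\le1$, the matrix $W$ of (T2) has this form, with
\[
P=\eta\diag\big(\langle(\cL\cL^*+\eta^2)^{-1}\rangle,\langle(\cL^*\cL+\eta^2)^{-1}\rangle\big).
\]
The two blocks have equal traces. By \eqref{cond} and (T1), $P\succeq c\|P\|I$ uniformly in $\eta$. The imaginary part of the equation in (T2) gives
\[
P=W(\eta I+\cS[P])W^*\succeq c'\|P\|WW^*,
\]
so $W$ is bounded. Let $\eta\to0$ along a sequence on which $W$ converges and $P/\|P\|\to P_0\succ0$. If $P\not\to0$, the limit is the required solution. Otherwise the limit is $W=\left[\begin{smallmatrix}0&g^\top\\g&0\end{smallmatrix}\right]$ with $g\Delta(g)=I$, and $P_0\succeq W\cS[P_0]W$. The lower block $x\succ0$ of $P_0$ then satisfies $x\succeq\Phi_g(x)$. This gives $\rho(\Phi_g)\le1$, a contradiction.
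\end{proof}

\begin{lemma}\label{lem:orth}
Let $L,L'$ be non-similar pencils of supercritical games. Suppose the random matrices $Y,Y'$ satisfy $\|LY\|_F=o(\|Y\|_F)$ and $\|L'Y'\|_F=o(\|Y'\|_F)$. Then for every fixed matrix $E$,
\[
\|Y^\top(E\otimes I)Y'\|_*=o(\|Y\|_F\|Y'\|_F).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to exact null vectors.} Let $f:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\epsilon^2]$ and to $0$ beyond $4\epsilon^2$. Then $\|Y-f(L^\top L)Y\|_F\le\|LY\|_F/\epsilon$. By (T1), it suffices to show that $\|f(\cL^*\cL)Ef(\cL'^*\cL')\|\to0$ as $\epsilon\to0$. If this fails, there are bounded sequences with $\cL\xi_t\to0$ and $\cL'\xi'_t\to0$ for which $\langle\xi_t,E\xi'_t\rangle$ stays away from zero. Pass to an ultrapower of the Fock space, where $\ell_e^*\ell_f=\delta_{ef}$ still holds. It is enough to prove there that $\cL\xi=0$ and $\cL'\xi'=0$ force every component of $\xi$ to be orthogonal to every component of $\xi'$.

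\emph{Step 2: a recursion with creation operators only.} Take $W$ from Lemma~\ref{lem:dyson}. Write $W^{-1}=W_2-\mathrm i\Sigma$, where $W_2=\hat A_0-\cS[W_1]$ and $\Sigma=\cS[P]\succ0$. Then $W_1W_2+P\Sigma=I$ and $PW_2=W_1\Sigma$. It follows that
\[
W_2\Sigma^{-1}=P^{-1}W_1,\qquad W_2\Sigma^{-1}W_2=P^{-1}-\Sigma,\qquad W_1P^{-1}W_1=\Sigma^{-1}-P .
\]
Expanding both sides below and using $\sa^*Y\sa=\cS[Y]$, we obtain
\begin{equation}\label{sos}
(W_2+\sa)^*\Sigma^{-1}(W_2+\sa)=(I+W_1\sa)^*P^{-1}(I+W_1\sa).
\end{equation}
Put $\Psi=(0,\xi)$ and $\Upsilon=\Sigma^{-1}(W_2+\sa)\Psi$. The lower block of $\Upsilon$ is zero. The equation $\hat\cL\Psi=0$ reads $\sa^*(I+W_1\sa)\Psi=-\Sigma\Upsilon$. So the vectors $P^{-1/2}(I+W_1\sa)\Psi$ and $P^{1/2}\sa\Upsilon$ have inner product $-\langle\Upsilon,\Sigma\Upsilon\rangle$. Both have squared norm $\langle\Upsilon,\Sigma\Upsilon\rangle$, the first by \eqref{sos}. Their sum is therefore zero. This gives the first equation below, and substituting it into the definition of $\Upsilon$ gives the second:
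\[
\Psi=-W_1\sa\Psi-P\sa\Upsilon,\qquad\Upsilon=P\sa\Psi-W_1\sa\Upsilon .
\]
Thus $\Xi=\Psi-\mathrm i\Upsilon$ has lower block $\xi$ and satisfies
\[
\Xi=-\sum_e(\sK_e\otimes\ell_e)\Xi,\qquad\sK_e=W\hat A_e .
\]
Define $\Xi'$ and $\sK'_e$ in the same way.

\emph{Step 3: the Gram matrix intertwines the pencils.} This step adapts the fixed point argument for finitely correlated states \cite{BJKW}. Let $C_{ab}=\langle\Xi_a,\Xi'_b\rangle$, linear in the first argument. The recursions give $C=\sum\sK_eC\sK_e'^*$. Since $P=W\Sigma W^*=W^*\Sigma W$, we also have $\sum\sK_eP\sK_e^*=P$ and $\sum\sK_e^*\Sigma\sK_e=\Sigma$, and likewise with primes. For $D=CP'^{-1}$,
\[
\sum_e(\sK_eD-D\sK'_e)P'(\sK_eD-D\sK'_e)^*=\sum_e\sK_eDP'D^*\sK_e^*-DP'D^* .
\]
The right side has trace zero against $\Sigma$, so $\sK_eD=D\sK'_e$ for every $e$. With $\tilde D=W^{-1}DW'$ this says $\hat A_eD=\tilde D\hat A'_e$. Moreover,
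\[
\hat A_0D=W^{-1}D+\sum_e\hat A_{\bar e}\sK_eD=\tilde D\Big(W'^{-1}+\sum_e\hat A'_{\bar e}\sK'_e\Big)=\tilde D\hat A'_0 .
\]
Hence $\hat A_0\hat A_eD=D\hat A'_0\hat A'_e$, whose lower right block is $A_eD_{22}=D_{22}A'_e$. The real and imaginary parts of $D_{22}$ intertwine two non-similar irreducible pencils, so they vanish by Schur's lemma. As $P'$ is block diagonal, $C_{22}=0$, which is the required orthogonality.
\end{proof}

\subsection{Removing One Actuator}

Let $z$ be the last column of $Z_1$. A superscript minus indicates that $z$ has been replaced by zero. Let $B$ be the diagonal block of $\M(I+ZZ^\top\M)^{-1}$ belonging to player 1. This matrix equals $UG_{22}V^\top$, where $G_{22}$ is the second diagonal block of $G$, so $B$ is a corner of $G$. The rank one update formulas give
\begin{equation}\label{sm}
S:=\frac{\det F}{\det F^-}=1+z^\top B^-z,\qquad B=B^--\frac{B^-zz^\top B^-}{S}.
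\end{equation}

\begin{lemma}\label{lem:one}
In a supercritical game, $G$ and $G^-$ are almost null, $\|G\|_F\asymp\|G^-\|_F\asymp n$, and $|\tr B^-|\lesssim n$. Moreover $\pi=\mathbb P(S>0\mid Z^-)$ satisfies $\min(\pi,1-\pi)\gtrsim1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a lower bound for $B^-$.} Let $H$ be the diagonal block of $F^{-1}$ belonging to player 1, which is also a corner of $G$. By Cramer's rule, $1/S$ is its last diagonal entry. The law of $Z_1$ is invariant under right multiplication by orthogonal matrices, so we may treat this entry as the quadratic form of $H$ at an independent uniform unit vector. With $\sym$ denoting the symmetric part, (T4) gives
\begin{equation}\label{two}
\frac1{|S|}\asymp\frac{|\tr H|+\|\sym H\|_F}{n},\qquad|S|\asymp\Big|1+\frac{\tr B^-}{d_1n}\Big|+\frac{\|\sym B^-\|_F}{n}.
\end{equation}
By Lemma~\ref{lem:stein}, $\lambda\gtrsim1$ and $1/|S|\lesssim\lambda$. So $G$ is almost null, and $\|B\|_F/n\asymp\lambda$ by \eqref{corner}. Put $\beta=\|B^-\|_F/n$. Since $z$ is independent of $B^-$, \eqref{sm} gives $\lambda\lesssim\beta+\beta^2\lambda$. Dividing by $\lambda$, we conclude that
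\begin{equation}\label{Blow}
\|B^-\|_F\gtrsim n .
\end{equation}
By Remark~\ref{rem:pert}, \eqref{Blow} also holds if $U,V$ are replaced by deterministic sequences converging to them.

\emph{Step 2: matching upper bounds.} The difference $L-L^-$ consists of one row and one column, both linear in $z$. The corresponding row and column of $G^-$ are those of the identity. By independence,
\[
\|LG^-\|_F+\|G^-L\|_F\lesssim\sqrt n+\|G^-\|_F/\sqrt n .
\]
With \eqref{Blow}, this shows that $G^-$ is almost null, and so $\|G^-\|_F\asymp n\beta$.

If $L$ is similar to $L^\top$, Lemma~\ref{lem:lin} gives $\M^\top=\Lambda^{-1}\M\Lambda$. Then $H$ and $B^-$ are symmetric. Otherwise Lemma~\ref{lem:orth}, applied to $L^\top$ and $L$, gives
\begin{equation}\label{sq}
\|H^2\|_*=o(\|H\|_F^2),\qquad\|(B^-)^2\|_*=o(\|B^-\|_F^2).
\end{equation}
Note that $2\|\sym Y\|_F^2=\|Y\|_F^2+\tr Y^2$. In either case, then, \eqref{two} yields $1/|S|\gtrsim\lambda$ and $|S|\gtrsim\beta$. So $\lambda\beta\lesssim1$, and hence $\lambda\asymp\beta\asymp|S|\asymp1$. The trace bound follows from \eqref{two}.

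\emph{Step 3: both signs occur.} Let $\mu_l$ be the eigenvalues of $\sym B^-/(d_1n)$. Given $Z^-$, the variable $S$ has the law of $\nu+\sum_l\mu_l(\gamma_l^2-1)$, with independent standard Gaussians $\gamma_l$. Here $|\nu|\lesssim1$ and $\sum\mu_l^2\asymp1$. List the positive and negative $\mu_l$ separately by decreasing modulus, padding with zeros. By tightness and Skorokhod's theorem, every subsequence has a further subsequence on which we may assume that $\nu$, $\sum\mu_l^2$ and each $\mu_l$ converge almost surely. Denote limits by a star, and put $\delta=\lim\sum\mu_l^2-\sum\mu_l^{*2}\ge0$. By the central limit theorem for the small terms, the conditional law of $S$ converges to that of
\[
\nu^*+\sqrt{2\delta}\,\gamma_0+\sum_l\mu_l^*(\gamma_l^2-1).
\]
This law has no atoms, since $\delta+\sum\mu_l^{*2}>0$. It is unbounded in both directions if $\delta>0$ or if the $\mu^*_l$ take both signs. It suffices to show that one of these alternatives holds almost surely, for then $\pi$ converges to a limit in $(0,1)$.

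If $L$ is not similar to $L^\top$, then \eqref{sq} gives $\tr(\sym B^-)^3=o(n^3)$. So $\sum\mu_l^{*3}=0$, which proves the claim.

In the remaining case $B^-$ is symmetric. Suppose that, with positive probability, $\delta=0$ and all $\mu_l^*\ge0$. On this event the eigenvalues converge in $\ell^2$, so
\[
\lim_{\kappa\to\infty}\lim_{n\to\infty}\sum_l\frac{\mu_l^2}{(1+\kappa\mu_l)^2}=0 .
\]
Let $\kappa_n\to\infty$ sufficiently slowly, and put $t_n=\kappa_n/(d_1n)\to0$. Then $\|B^-(I+t_nB^-)^{-1}\|_F\gtrsim n$ fails. However, $B^-(I+t_nB^-)^{-1}$ is exactly the matrix $B^-$ formed from $\M(I+t_n\Pi\M)^{-1}$ in place of $\M$, where $\Pi$ projects onto the coordinates of player 1. This replacement changes $V^\top$ to $V^\top(I+t_n\Pi\M)^{-1}\to V^\top$, so we have contradicted Step 1. The case of all $\mu_l^*\le0$ is the same, with $\kappa<0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:size} \& \ref{thm:dense}}\label{app:main}

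\begin{proof}[Proof of Theorem~\ref{thm:size}]
If the game is not subcritical, Lemma~\ref{lem:stein} gives $\|G\|_F^2/n\to\infty$, so $G$ is almost null. As $Q_i$ is a corner of $G$, \eqref{uQ} and \eqref{corner} give $|u_i|\asymp\|G\|_F$. This proves the first claim, and Lemma~\ref{lem:one} gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We first show that $\det F_s$ vanishes somewhere on any given closed subinterval, whp. Fix $\epsilon>0$. By Lemma~\ref{lem:one}, each $s$ has a constant $c>0$ with
\[
\limsup_n\mathbb P\big(\min(\pi_s,1-\pi_s)<c\big)\le\epsilon .
\]
There are uncountably many $s$ in the subinterval, so one $c$ works for infinitely many of them. Choose $p$ of these, and index their quantities by $j=1,\dots,p$.

For $j\ne j'$ the games are inequivalent. By Lemma~\ref{lem:lin}, neither $L_j$ nor $L_j^\top$ is similar to $L_{j'}$ or $L_{j'}^\top$. Lemmas~\ref{lem:orth} and \ref{lem:one} give
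\[
\|(\sym B_j^-)(\sym B_{j'}^-)\|_*=o(n^2).
\]
Given $Z^-$, the variables $S_1,\dots,S_p$ are quadratic forms in the same Gaussian vector, up to constants. Each mixed cumulant is a fixed combination of traces of products of the matrices $\sym B_j^-/(d_1n)$. Every such product has two different adjacent factors, so the mixed cumulants are $o(1)$. Take subsequential limits as in Step 3 of Lemma~\ref{lem:one}. The limiting joint law has exponential moments near zero, so it is determined by its cumulants and is a product law. Its marginals have no atoms. Hence the conditional probability of each sign pattern of $(S_j)$ equals the product of the marginal probabilities, up to $o(1)$.

If $\det F_s$ has no zero on the subinterval, the numbers $\det F_j=S_j\det F_j^-$ all have the same sign. This allows only two sign patterns for $(S_j)$, both determined by $Z^-$. By Markov's inequality, with probability at least $1-2\epsilon-o(1)$, at least half of the $\pi_j$ lie in $[c,1-c]$. Therefore
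\[
\limsup_n\mathbb P(\text{no zero on the subinterval})\le2\epsilon+2(1-c)^{p/2}.
\]
Let $p\to\infty$ and then $\epsilon\to0$.

It remains to check that zeros give blow-up points. Apply Lemma~\ref{lem:gap} to $L^\top$ at $s=0$, with $\xi=(\zeta,-U^\top Z\zeta)$ and $\beta$ parallel to $\hat b$. Whp,
\[
|F_s^\top\zeta|+|(\ba_s^\top\otimes I)Z\zeta|\ge c'|\zeta|\quad\text{for all }\zeta .
\]
This holds first for $s=0$, and then, with a smaller constant, for all $s$ in a fixed interval $[0,s_0]$. Take a closed subinterval of $[0,s_0]$, and let $s$ be the first zero in it. Then $(\ba_s^\top\otimes I)Z\ker F_s^\top$ is a nonzero subspace of $\R^n$. Simultaneous orthogonal conjugation of the $X_e$ preserves $s$ and rotates this subspace. So the subspace is almost surely not orthogonal to $\one$, and \eqref{foc} has no solution at $s$. Applying this to any fixed number of disjoint subintervals completes the proof.
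\end{proof}

\subsection{Proofs of Propositions~\ref{prop:phases} \& \ref{prop:ex}}\label{app:last}

\begin{proof}[Proof of Proposition~\ref{prop:phases}]
Consider a sequence of pairs $(\M,r)$ converging to a pair with positive $r$, each having a solution $\chi$ with $\rho(T)\le1$. Since $\|K_{ii}\|_F^2\le d_i$, \eqref{bal} bounds $\chi$. If $Kv=\mu v$, the vector $y_j=d_j|v_j|^2$ satisfies $|\mu|^2y\le N(\max_jd_j)Ty$ entrywise. So the eigenvalues of $K$ are bounded, and so is $\det(I-K)=1/\det(I+\chi\M)$. Any limit point of $\chi$ therefore solves the limiting equations with $\rho(T)\le1$. This proves openness.

For fixed $\M$, each critical $r$ is the image of a zero of $\det(I-T(\chi))$ under the smooth map $r_i=(1-\tr(K_{ii})/d_i)/\chi_i$. This determinant is a rational function of $\chi$, equal to $1$ at $\chi=0$. Its zero set is null, and so is the image.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
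Index tasks by $l$. Put $\sigma_{ii}=\omega_{ii}=1$, and for $l\ne i$ put $\sigma_{il}=\sigma$ and $\omega_{il}=\sigma^2\tan\theta_i$. The matrix $\M$ splits into one rank one block per task. With $h_l=(1+\sum_i\omega_{il}\chi_i)^{-1}$ and $p_{il}=\omega_{il}\chi_ih_l$, the block of $K$ for task $l$ has entries $p_{il}\sigma_{jl}/\sigma_{il}$. Thus
\[
r\chi_i+\frac1d\sum_lp_{il}=1,\qquad h_l+\sum_ip_{il}=1,\qquad T_{ij}=\frac1d\sum_lp_{il}^2\frac{\sigma_{jl}^2}{\sigma_{il}^2}.
\]
The positive solutions are the critical points of
\[
d\sum_i(r\chi_i-\log\chi_i)+\sum_l(h_l-\log h_l)+\sum_{i,l}\omega_{il}\chi_ih_l .
\]
This function is strictly convex and coercive in $(\log\chi,\log h)$, so there is exactly one.

For any other solution, $\mathcal I=\{i:\chi_i<0\}$ is nonempty. Let $\mathcal J=\{l:h_l<0\}$ and $w=\sum_{\mathcal I\times\mathcal J}p_{il}$. Dropping nonpositive terms from the two equations gives $w>d|\mathcal I|$ and $w>|\mathcal J|$. Let $y$ be the Perron vector of the positive matrix $T$, and put $f_{il}=\sigma_{il}^2y_i/\sum_j\sigma_{jl}^2y_j$. Then $\sum_if_{il}=1$ and $\sum_lp_{il}^2/f_{il}=d\rho(T)$. By Cauchy--Schwarz, $w^2\le d\rho(T)|\mathcal I||\mathcal J|$, so $\rho(T)>1$. Hence the positive solution decides the phase.

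If $\theta_1=\theta_2=\vartheta$, uniqueness makes the positive solution symmetric. With $p=\sum_lp_{il}$ we have $r\chi=1-p/d$, $h=1-p$ and $p=(1+\sigma^2\tan\vartheta)\chi h$. This gives the equation for $p$. Both row sums of $T$ equal
\[
\frac{p^2}{d}\cdot\frac{(1+\sigma^2\tan^2\vartheta)(1+\sigma^2)}{(1+\sigma^2\tan\vartheta)^2}=\frac{p^2}{d\cos^2\psi}.\qedhere
\]
\end{proof}

\end{document}
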